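# Conditionally Tight Time Bounds for Network Simplex Pivots

Claude

*Autonomous unpublished manuscript*

We implement the steepest-edge, greedy, Bland and cyclic pivot rules for minimum-cost flow in $\tilde O(m^{2/3})$ time per pivot on networks with $m$ arcs, and in $\tilde O(m^{1/2})$ time on planar networks. We then prove conditional lower bounds that match these exponents and those of Eppstein's algorithm for generalized flow. For deterministic implementations that let arcs be released during the run, as in column generation, a smaller exponent would refute the OuMv₃ hypothesis, or the OMv hypothesis in the planar case. For generalized flow this holds whichever pivot rule is used. Without releases, listing $K$ steepest-edge, greedy, Bland or generalized Dantzig pivots in $\tilde O(m+Km^{\alpha})$ time would detect a negative-weight 4-clique on $N$ vertices in $\tilde O(N^3+N^{2+3\alpha})$ time. In contrast, for polynomially bounded integer capacities, the steepest-edge and greedy choices can be approximated within any fixed factor $1+\varepsilon$ in $\tilde O(\sqrt m)$ time per pivot.

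Keywords: network simplex; pivot rules; generalized flow; conditional lower bounds

## 1. INTRODUCTION

Eppstein [9] gave the first implementations of the network simplex method that spend sublinear time on each pivot. Using Frederickson's tree clustering [11], he implemented Dantzig's rule in $O(\sqrt m)$ time. For the greedy rule, and for Dantzig's rule on generalized networks, he combined clustering with convex hulls. There he obtained only $O(m^{2/3}\log n)$ time on $n$ vertices, or $O(m^{1/2}\log n)$ for planar networks.

This leaves two questions. Does the larger exponent come from the method, or from the rules themselves? And what do the other classical rules cost? We give evidence that the exponent is inherent, and we show that it also governs the steepest-edge rule and the simple scanning rules. Since minimum-cost flows can be found in almost-linear time [6], our lower bounds concern the cost of pivoting, and not the cost of finding an optimum.

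### 1.1. Pivot Rules

We use the terminology of [2] and allow parallel arcs. Each arc $(x,y)$ has a cost $c$ and lower and upper bounds on its flow. A basis is a spanning tree, with every nonbasic arc at one of its bounds. It determines potentials with $\pi(y)=\pi(x)+c$ on basic arcs.

The *violation* of an arc at its lower bound is $\pi(y)-\pi(x)-c$. At the upper bound it is the negative of this. An arc is *eligible* if its violation is positive. Its *step* is the amount of flow that can be pushed around the cycle it forms with the tree. We consider five ways to choose among eligible arcs.

- *Dantzig's rule* maximizes the violation.
- The *steepest-edge rule* [13] maximizes the violation divided by the square root of the number of arcs in the cycle.
- The *greedy*, or greatest-improvement, rule maximizes the violation times the step.
- *Bland's rule* [5] takes the first eligible arc in a fixed order.
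- The *cyclic rule* takes the first eligible arc after the previous entering arc, in a fixed cyclic order.

The quantity maximized by one of the first three rules is the arc's *score*.

In a *generalized* network, one unit entering an arc delivers $\mu$ units at its head, where $\mu$ is the arc's gain. Each component of a basis then contains one cycle, and $\pi(y)$ is replaced by $\mu\pi(y)$ in the formulas above. Networks without gains are called *ordinary*.

In column generation, some arcs become available only during the run. To model this, we allow nonbasic arcs to be *withheld*. A withheld arc has known endpoints and bounds, but it cannot be chosen until a *release* supplies its cost. An *operation* is a release, a pivot (including its selection), or a report that no arc is eligible. Eppstein's structures accommodate a release by rebuilding the data for one cluster.

### 1.2. Hardness Assumptions

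In the OuMv$_r$ problem we are given $M\subseteq[N]^r$, followed by $N$ queries. Each query consists of sets $X_1,\dots,X_r\subseteq[N]$. Before seeing the next query, we must report whether $M$ meets $X_1\times\dots\times X_r$.

The *OuMv$_r$ hypothesis* of Jin and Xu [15] says that this cannot be done in total time $O(N^{r+1-\varepsilon})$ for any $\varepsilon>0$. For $r=2$ it is equivalent to the online matrix-vector (OMv) hypothesis [14]. To our knowledge both it and the case $r=3$ remain open.

We also reduce from the *negative 4-clique* problem: does a graph with $N$ vertices and polynomially bounded integer edge weights contain a 4-clique of negative total weight? Alman and Vassilevska Williams [3] recently solved this in $O(N^{4-\varepsilon})$ time for a small $\varepsilon>0$. We therefore state that reduction quantitatively, without assuming that the exponent is 4.

Upper bounds count arithmetic operations. Lower bounds are for the word RAM and use only polynomially bounded numbers. The notation $\tilde O$ hides powers of $\log m$.

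### 1.3. New Results

Our main result is that an ordinary run of the simplex method can be made to search a three-dimensional array. We build networks with $O(k^3)$ arcs on which $O(k^2)$ nondegenerate pivots, all chosen by the rule itself, answer $k$ queries on a $k\times k\times k$ array (Theorems 3 and 4). Together with our algorithms, this gives the following exponents for the time per operation.

| Rule | General | Planar | Upper bound | Lower bound |
|---|---|---|---|---|
| Steepest edge, Bland, cyclic | 2/3 | 1/2 | Theorem 1 | Theorem 6 |
| Greedy | 2/3 | 1/2 | [9], Theorem 1 | Theorem 6 |
| Generalized flow, best possible rule | 2/3 | 1/2 | [9] | Theorem 7 |

The lower bounds in the table apply to deterministic implementations that support releases. They assume OuMv₃ in general and OMv in the planar case. Theorem 5 treats runs with no releases.

We know of no earlier sublinear bound for the rules in the first row,¹ and of no earlier polynomial lower bound on the time per pivot for any row. One consequence is that, in this worst-case setting, the scanning rules are polynomially more expensive than Dantzig's rule. Theorem 2 shows that the extra cost of the steepest-edge and greedy rules disappears if a nearly best arc is acceptable.

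Disser and Skutella [7] and Fearnley and Savani [10] also encode computations in simplex runs. They use exponentially long runs to show that the outcome is hard to predict, whereas we need short runs in which the pivots are expensive to select. Jin and Xu [15] proved lower bounds with exponent 2/3 for several dynamic problems in which an adversary supplies every update. Our count of $k^3$ items against $k^2$ operations follows theirs. The new difficulty is that the pivot rule must generate the updates itself.

## 2. CLUSTERING

We recall Frederickson's partitions [11] in the form used in [9]. Expand each vertex of high degree into a path of permanently basic edges, with zero cost and unlimited capacity. These edges do not count toward cycle lengths. The result has $O(m)$ vertices of degree at most three, and a planar network can be kept planar.

For any $z$, the basis tree can be partitioned into $O(m/z)$ subtrees, or *clusters*, of at most $z$ vertices each. Every cluster is a single vertex or has at most two tree edges leaving it. An exchange of tree edges changes $O(1)$ clusters and takes $O(z)$ time.

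The partition extends to a hierarchy of $O(\log m)$ levels, with the same restriction on leaving edges and with $O(1)$ changed clusters per level. The pairs of clusters on a common level form the nodes of the *2-dimensional topology tree*. For $z=\sqrt m$, an exchange affects $O(\sqrt m)$ of these nodes.

We also regard a cluster as changed if it contains an endpoint of an entering, leaving or released arc.

**Definition 1.** *The* ports *of a cluster are its vertices incident to tree edges that leave it. Its* spine *is the tree path between its ports, of which there are at most two.*

The cycle of a pivot either avoids an unchanged cluster or traverses its whole spine. So the flow in such a cluster changes only by a uniform amount along the spine.

We keep the tree and its flows in a dynamic tree structure [12, 17]. In $O(\log m)$ time this executes a pivot, finds the vertex at which a path meets a spine, or gives the cost, length and least residual capacity of a tree path.

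Orient each available nonbasic arc in the direction in which its flow can change, and consider the arcs from a cluster $X$ to a different cluster $Y$. Their cycles all leave $Y$ by the same port and enter $X$ by the same port. The two ports in use are those joined by the tree path with the fewest edges, and we call this the *outer path*. The rest of each cycle is its *inner part*.

We keep a *table* of these arcs for each of the at most four choices of ports. For arc $i$, the table records:

- the negated cost $\gamma_i$ and the length $\ell_i\ge1$ of its inner part;
- the least residual capacity $\rho_i^0$ of the inner part outside the two spines;
- the least residual capacities $\rho_i^1,\rho_i^2$ of its portions on the two spines.

Let the outer path have negated cost $\gamma$, length $\ell$ and least residual capacity $r$. Then arc $i$ has violation $\gamma_i+\gamma$ and cycle length $\ell_i+\ell$. Its step is

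$$\min(\rho_i^0,\ \rho_i^1+\varphi_1,\ \rho_i^2+\varphi_2,\ r).\tag{1}$$

Here $\varphi_1,\varphi_2$ account for the flow pushed along the two spines since the table was built. They are the same for all arcs of the table, and can be read from one edge of each spine.

Arcs with both ends in $X$ are treated in the same way, with an empty outer path and one table for each direction in which a cycle can follow the spine.

## 3. EXACT PIVOT SELECTION

We need one geometric fact. A set of $s$ points in $\mathbb R^3$ can be preprocessed in $O(s\log s)$ time so that any linear function can be maximized over it in $O(\log s)$ time [8]. The same structure maximizes a ratio of affine functions whose denominator is positive on the set. Indeed, a projective transformation makes the ratio linear and preserves the hierarchy of convex hulls, and it can be applied to each point as the search meets it.

By placing such structures at the nodes of a range tree [4], we can restrict the maximum to points satisfying $O(1)$ inequalities on stored keys. This costs a polylogarithmic factor.

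**Theorem 1.** *On ordinary networks, after $\tilde O(m)$ preprocessing, the steepest-edge, greedy, Bland and cyclic rules can be implemented in $\tilde O(m^{2/3})$ worst-case time per operation. On planar networks the time is $\tilde O(m^{1/2})$.*

**Proof.** We first show that, for a table of $s$ arcs, $\tilde O(s)$ preprocessing lets us find the best arc in polylogarithmic time. The eligible arcs are those with $\gamma_i>-\gamma$.

For the steepest-edge rule, we maximize $(\gamma_i+\gamma)^2/(\ell_i+\ell)$ over the eligible arcs. This is a ratio of affine functions of the point $(\gamma_i^2,\gamma_i,\ell_i)$.

For the greedy rule,² group the arcs according to which of their $\rho$ values are infinite. Then distinguish four cases, according to which term attains the minimum in (1). Each case is described by three inequalities on the stored values $\rho_i^p$ and their differences. If the minimum is $r$, we need only maximize $\gamma_i$. Otherwise the score is $(\gamma_i+\gamma)(\rho_i^p+\varphi_p)$, with $\varphi_0=0$. This is an affine function of $(\gamma_i\rho_i^p,\gamma_i,\rho_i^p)$.

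For the other two rules, store the arcs in their given order in a balanced tree that records the largest $\gamma_i$ in each subtree. This finds the first eligible arc after any position.

To select a pivot, query the table in use for every pair of clusters joined by an arc. After an operation, rebuild the tables of the changed clusters, which contain $O(z)$ arcs in all. The total time is $\tilde O(z+(m/z)^2)$, and we take $z=m^{2/3}$. In a planar network only $O(m/z)$ pairs are joined, since contracting the clusters preserves planarity, and we take $z=m^{1/2}$. ∎

## 4. APPROXIMATE PIVOT SELECTION

If a nearly best score suffices, each table can be thinned by geometric rounding, as is done for approximate Pareto sets [16]. The tables then become small enough to pass up the topology tree.

**Theorem 2.** *Let an ordinary network have integer supplies, and integer bounds of absolute value at most $U$. For $0<\varepsilon\le1$, we can choose and perform a pivot whose steepest-edge or greedy score is within a factor $1+\varepsilon$ of the best in $\tilde O(\sqrt m\,\varepsilon^{-3}\log^3(2U))$ time, after preprocessing that takes $\sqrt m$ times as long.*

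**Proof.** Take $z=\sqrt m$, and keep tables at every node of the 2-dimensional topology tree. Give each arc of a table a *profile*. For the steepest-edge rule this is $\ell_i$. For the greedy rule it is $(\rho_i^0,\xi_i^1,\xi_i^2)$. Here $\xi_i^p$ is the amount by which the residual capacity of the arc's portion of spine $p$ exceeds that of the whole spine, in the same direction. We set $\xi_i^p=\infty$ if the former is infinite. Profiles do not change when flow is pushed along a whole spine.

Round each coordinate to a power of $1+\varepsilon'$, keeping $0$ and $\infty$ separate. For each rounded profile retain only an arc with the largest $\gamma_i$. In the formulas for cycle length and step, each coordinate is only added to a nonnegative quantity common to the table. So if a discarded arc is eligible, its representative is eligible too, and has at least $1/(1+\varepsilon')$ times its score. This remains true for as long as the two clusters are unchanged.

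At a leaf, the candidates are all arcs between the two clusters. At any other node, they are the arcs retained in the tables of its children. The exact data of a candidate take $O(\log m)$ time to compute.

By induction on the level, the root retains an eligible arc whose score is within $(1+\varepsilon')^{O(\log m)}$ of the best, if any arc is eligible. Choose $\varepsilon'=\Theta(\varepsilon/\log m)$. Tables then have size $\tilde O(\varepsilon^{-3}\log^3(2U))$. A pivot requires recomputing $\tilde O(\sqrt m)$ nodes, and the leaves among them contain $O(\sqrt m)$ arcs in all. ∎

## 5. STEEPEST-EDGE, GREEDY AND GENERALIZED RUNS

We now turn to lower bounds. The following problem underlies all of them.

**Definition 2.** *A* triple search *of shape $(k,k')$, where $k'\in\{1,k\}$, consists of integers $\tau(a,b,j)$ for $a,j\in[k]$ and $b\in[k']$, and of $k$ queries. Query $d$ consists of integer vectors $u_d,v_d,w_d$. It is* positive *if*

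$$\tau(a,b,j)+u_d(a)+v_d(b)+w_d(j)<0$$

*for some $a,b,j$. All entries are bounded by a known polynomial in $k$.*

**Definition 3.** *A network with a feasible basis and a set of marked* test arcs *simulates a triple search under a pivot rule if the following hold.*

1. *Until a test arc is chosen, the run follows $k$ prescribed rounds, each of $O(k)$ nondegenerate pivots.*
2. *The first test arc is chosen in the round of the first positive query. If no query is positive, no test arc is chosen in the $k$ rounds.*
3. *The costs of the arcs prescribed to enter in round $d$ depend on no query later than $d$. No other data depend on the queries.*

We use one test arc for each $(a,b,j)$, and say that it has *class* $j$. Each class has its own ratio $\omega_j$ of score to violation. All test violations contain a common offset $t$, and class $j$ is best when $t$ has a certain value $t_j$. A round first loads $u_d$ and $v_d$ into the potentials, and then moves $t$ through $t_1,\dots,t_k$.

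The pivot that moves $t$ away from $t_j$ must lose to a test arc exactly when that arc witnesses a positive query. We obtain such pivots from a damped oscillation.

We treat three rules together: steepest edge, greedy, and *scaled Dantzig*, in which the violation of each arc is multiplied by a fixed number. In each rule the score is the violation times a *weight*.

### 5.1. The Network

Put $P=100k^2$. Multiply all entries of the search by $2P^2$, and let $Q_0\ge1$ be a known bound on their absolute values. Add $3dQ_0$ to every entry of $u_d$ and $v_d$, and subtract $6dQ_0$ from every entry of $w_d$. The sums in Definition 2 are unaffected by this shift, so they are multiples of $2P^2$.

With $u_0=v_0=0$ and $Q=7kQ_0$, all entries now have absolute value at most $Q$. Every increment $u_d(a)-u_{d-1}(a)$ or $v_d(b)-v_{d-1}(b)$ lies in $[1,Q)$. Set

$$Z=P^4Q,\qquad D=P^7Z,\qquad \kappa=8k,\qquad \kappa_i=k+1+i,$$

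and let $t_0=t_{k+1}=0$ and $t_j=(k+1-j)Z$ for $1\le j\le k$.

All flows start at zero, and all nonbasic arcs start at their lower bound of zero. Basic arcs may have negative lower bounds, which can be removed by the usual substitution. A *rigid* arc is a basic arc with cost zero and bounds $[-P,P]$.

**Switches.** A *lowering switch* of size $\delta$ from $x$ to $y$ has two arcs:

- a nonbasic arc $(x,y)$ with cost $-\delta$ and bounds $[0,P]$;
- a basic arc $(y,x)$ with cost zero and bounds $[-P,\kappa]$.

The nonbasic arc has violation $\delta$. When it enters, we say that the switch *fires*. The step is $\kappa$, the other arc leaves and is never eligible again, and $\pi(y)-\pi(x)$ drops by $\delta$. A *raising switch* is the same with $x$ and $y$ interchanged.

**Oscillators.** An *oscillator* from $p$ to $q$ has three parts.

- A lowering switch from $p$, called the *starter*, is followed by a path of $6k-1$ rigid arcs ending at a vertex $y$. Let $\delta$ be the starter's size.
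- *Up arcs* $g_0,\dots,g_{k+1}$ go from $q$ to $p$, and $g_i$ costs $-t_i$.
- *Down arcs* $h_0,\dots,h_k$ go from $y$ to $q$, and $h_j$ costs $\delta-\Lambda_j$. The integers $\Lambda_j$ are chosen below.

The arc $g_0$ is basic, with bounds $[-\kappa,\kappa_0]$. Every other $g_i$ or $h_i$ is nonbasic, with bounds $[0,\kappa+\kappa_i]$.

The oscillator's *height* is $t=\pi(q)-\pi(p)$. An unused $g_i$ has violation $t_i-t$. An unused $h_j$ has violation $t+\Lambda_j$ after the starter fires, and $\delta$ less than this before. At the upper bound the signs are reversed.

Suppose that the starter fires and that $h_0,g_1,h_1,\dots,h_k,g_{k+1}$ then enter in order. Each displaces the previously basic up or down arc, which leaves at its upper bound. The steps are $\kappa_0,\kappa,\kappa_1,\dots,\kappa_k,\kappa$. Together with the starter's step they total less than $P/2$, so no other arc blocks. The height passes through

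$$0,\ -\Lambda_0,\ t_1,\ -\Lambda_1,\ \dots,\ t_k,\ -\Lambda_k,\ 0.$$

**Assembly.** From a root of potential zero, place $k$ oscillators in series, one per round, ending at a vertex $q^*$. For each $a$, attach to $q^*$ a series of $2k$ switches, one pair per round, ending at $A_a$. Continue with a rigid path $A_a,A_{a,1},\dots,A_{a,k}$. For each $b$, attach to the root a series of $2k$ switches, again one pair per round, ending at $B_b$.

The prescribed order for round $d$ is: its pair for each $a$, its pair for each $b$, its starter, and then its oscillation.

Number all the pairs and starters in the prescribed order. Give the $i$th starter or the first switch of the $i$th pair the size $D-iQ$. The second switch of a pair is smaller than the first by the corresponding increment of $u$ or $v$. A pair for $a$ lowers and then raises, and a pair for $b$ raises and then lowers. Thus the sizes strictly decrease in the prescribed order, and they lie in $[D-PQ,D]$.

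Put $\hat u(a)=\pi(q^*)-\pi(A_a)$ and $\hat v(b)=\pi(B_b)$. These are nonnegative throughout the prescribed sequence, and equal $u_d(a)$ and $v_d(b)$ during oscillation $d$.

The test arc $(a,b,j)$ goes from $B_b$ to $A_{a,j}$. It has bounds $[0,k+1-j]$ and cost $\tau(a,b,j)-C_j$, where $C_j$ is chosen below. At most one oscillator has nonzero height at any time. If $t$ is that height, or zero when there is none, the test arc has violation

$$t+C_j-\tau(a,b,j)-\hat u(a)-\hat v(b)\ \le\ t+C_j+Q.\tag{2}$$

The network has $O(k^2k')$ arcs. When $k'=1$, it is obtained from a tree by replacing edges with series-parallel pieces and joining one vertex, $B_1$, to other vertices of the tree. It is therefore planar.

### 5.2. Weights and Costs

Along the prescribed sequence the weights are as follows.

| Rule | Unfired switch: $\sigma$ | Test arc of class $j$: $\omega_j$ | Unused down arc while $g_j$ is basic: $\nu_j$ | Unused up arc while a down arc is basic: $\nu$ |
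|---|---|---|---|---|
| Steepest edge | $2^{-1/2}$ | $(5k+1+j)^{-1/2}$ | $(6k+2)^{-1/2}$ | $(6k+2)^{-1/2}$ |
| Greedy | $\kappa$ | $k+1-j$ | $\kappa_j$ | $\kappa$ |
| Scaled Dantzig | $1$ | $k+2-j$ | $1$ | $1$ |

The first row counts the arcs of each cycle. The second lists the steps; for test arcs, note that every tree arc on the cycle has residual capacity greater than $k$. The third row is our choice of scaling, with weight one on all arcs other than test arcs. While a down arc is basic, $\omega_j$ is only an upper bound on the weight of a test arc.

All entries of the table lie in $[1/P,P]$, and no eligible arc has weight above $P$. Also $\omega_j-\omega_{j+1}\ge1/P$. In the first and third rows, $\omega_k-\nu\ge1/P$.

Put

$$S=\sigma D,\qquad \eta=3P^2Q,\qquad \Delta=Z/(2P),\qquad Y=P^2Z.$$

Then $\Delta>10\eta$ and $S\ge P^6Z$, and every unfired switch has score in $(S-\eta,S]$.

Let $E$ be the convex piecewise linear function with $E(0)=S-\Delta$ and with slope $\omega_j$ on $[t_j-Z/2,\,t_j+Z/2]$ for $1\le j\le k$. Its two extreme pieces extend to infinity. Let $E_j$ be the affine function that agrees with $E$ near $t_j$. Then $E_j\le E$, and the gaps between the slopes give

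$$E_i(t_j)\le E(t_j)-\Delta\qquad(i\ne j).\tag{3}$$

Choose $C_j$ to be an integer within one of $E_j(0)/\omega_j$. By (2), an eligible test arc of class $j$ always has score at most $E_j(t)+\eta$.

For the oscillator of round $d$, write $\theta_j=\nu_j(t_j+\Lambda_j)$. Let $\Lambda_0$ be the least integer with $\theta_0\ge S+Y$. For $1\le j\le k$, let $\Lambda_j$ be the least integer with

$$\theta_j>\omega_j\bigl(t_j+C_j+w_d(j)\bigr).\tag{4}$$

The two sides of (4) differ by at most $P$. Hence $|\theta_j-E(t_j)|\le\eta$.

**Lemma 1.** *We have $S<\theta_j<S+Y$ for $1\le j\le k$. Moreover $\Lambda_0>\Lambda_1>\dots>\Lambda_k$ and $\nu\Lambda_k>S$.*

**Proof.** The slopes of $E$ lie in $[1/P,P]$, so $S+\Delta\le E(t_j)\le S+PkZ$. This gives the first claim. Since $\nu_0\le\nu_1$, it follows that $\Lambda_0=\theta_0/\nu_0>\theta_1/\nu_1>\Lambda_1$.

For the steepest-edge and scaled rules, and for $j\ge1$, the number $\nu\Lambda_j$ is within $\eta$ of $F(t_j)$, where $F(t)=E(t)-\nu t$. This function has slope at least $1/P$, so it grows by at least $2\Delta$ over any interval of length $Z$. Since $F(0)=S-\Delta$, both remaining claims follow.

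For the greedy rule, $\kappa_j\kappa_{j+1}\le P$, so for $1\le j<k$,

$$\Lambda_j-\Lambda_{j+1}\ \ge\ \frac{S}{\kappa_j}-\frac{S+Y}{\kappa_{j+1}}-Z\ \ge\ \frac SP-Y-Z\ >\ 0.$$

Finally $\kappa\ge2\kappa_k$, so $\kappa\Lambda_k\ge2(\theta_k-\kappa_kZ)>S$. ∎

### 5.3. The Run

**Theorem 3.** *Consider the steepest-edge or greedy rule on ordinary networks, or Dantzig's rule on generalized networks. Every triple search of shape $(k,k')$ is simulated under that rule by a network with $O(k^2k')$ arcs, which is planar if $k'=1$. The network has polynomially bounded data and can be constructed in near-linear time.*

**Proof.** We begin with the three rules of the table. Assume that the run has followed the prescribed order so far. The following arcs cannot be chosen while an unfired switch remains, because they score less than $S-\eta$ or are ineligible.

- *Test arcs, when $t\le0$.* Their scores are at most $E(0)+\eta=S-\Delta+\eta$.
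- *Up arcs of an oscillator in which an up arc is basic.* Their violations are at most $kZ$, so their scores are at most $PkZ$.
- *Down arcs whose starter has not fired.* Their scores are at most $\theta_0-\nu_0\delta\le S+Y+P-(D-PQ)/P$.
- *Arcs that have left a switch, and all arcs of a finished oscillator.* These are ineligible.

Between oscillations, therefore, the rule fires the largest unfired switch, as prescribed.

During an oscillation, suppose first that $h_j$ is basic, so that $t=-\Lambda_j$. By Lemma 1, the only eligible arcs of this oscillator are its unused up arcs. They have equal weights, so the best is the one with the largest $t_i$, namely $g_{j+1}$. Its score is at least $\nu\Lambda_j>S$, and it is chosen.

Suppose next that $g_j$ is basic, with $0\le j\le k$, so that $t=t_j$. The used down arcs are ineligible. The unused ones have equal weights, so by Lemma 1 the best is $h_j$. Its score $\theta_j$ exceeds $S$, so only a test arc can beat it. For $j=0$ none does, since $t=0$.

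For $j\ge1$, inequality (3) shows that test arcs of classes other than $j$ score at most $E(t_j)-\Delta+\eta<\theta_j$. A test arc $(a,b,j)$ has score

$$\omega_j\bigl(t_j+C_j+w_d(j)\bigr)-\omega_j\Sigma,$$

where $\Sigma=\tau(a,b,j)+u_d(a)+v_d(b)+w_d(j)$. If $\Sigma\ge0$, this is less than $\theta_j$ by (4). If $\Sigma<0$, then $\Sigma\le-2P^2$. The score then exceeds the right side of (4) by at least $2P$, and so it exceeds $\theta_j$.

Thus a test arc is chosen at this moment exactly when the query has a witness of class $j$. Otherwise $h_j$ enters. This proves the first two conditions of Definition 3. The third holds by construction. Square roots are needed only to $O(\log k)$ bits, or in comparisons that can be squared.

It remains to realize the scaled rule as Dantzig's rule on a generalized network. Replace each test arc $(x,y)$, of cost $c$ and weight $\omega$, by two arcs through a new vertex $x'$.

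- The arc $(x,x')$ is basic, with cost zero, gain $1/\omega$ and bounds $[-P,P]$.
- The arc $(x',y)$ is nonbasic, with cost $\omega c$, gain $\omega$ and the original bounds divided by $\omega$.

Add a basic loop of cost zero and gain $1/2$ at the root. Then $\pi(x')=\omega\pi(x)$, so the violation of $(x',y)$ is $\omega$ times that of the original arc. The prescribed pivots use only arcs of gain one and are unaffected. ∎

## 6. BLAND AND CYCLIC RUNS

For Bland's rule we keep the same network, but replace each oscillator by a simpler gadget. In round $d$, put $y_j=t_j-w_d(j)$ for $1\le j\le k$, and $y_{k+1}=0$. These numbers strictly decrease.

The gadget from $p$ to $q$ has a basic arc $(p,q)$ with cost zero and bounds $[-\kappa,\kappa]$. It also has the following nonbasic arcs, all with bounds $[0,2\kappa]$:

- an arc $g=(q,p)$ of cost $-y_1$;
- arcs $h_1,\dots,h_k$ from $p$ to $q$, where $h_j$ costs $y_{j+1}$.

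The test arc $(a,b,j)$ now costs $\tau(a,b,j)+t_j$.

Order the arcs as follows. The test arcs of class 1 come first, then the arcs $h_1$ of all rounds, then class 2, then all arcs $h_2$, and so on through $h_k$. After these come the nonbasic switch arcs of round 1 and its arc $g$, then those of round 2, and so on. The initially basic arcs come last.

**Theorem 4.** *Theorem 3 also holds for Bland's rule on ordinary networks. It holds for the cyclic rule if the arcs prescribed to enter in each round are withheld until that round begins.*

**Proof.** At height zero no test arc is eligible, since $t_j\ge Z>2Q$, and no $h_j$ is eligible. Bland's rule therefore fires the switches of the current round and then chooses $g$. This displaces the basic arc and raises the height to $y_1$.

At height $y_j$, a test arc of class $i<j$ has violation at most $-Z+2Q<0$. A test arc of class $j$ has violation $-\Sigma$, with $\Sigma$ as above. The eligible arcs $h_i$ are those of the current round with $i\ge j$. So the first eligible arc is a witness of class $j$ if one exists, and is $h_j$ otherwise.

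The arc $h_1$ displaces $g$ at its upper bound, and each later $h_j$ displaces $h_{j-1}$ at its lower bound. Every step is $\kappa$, and the height falls to $y_{j+1}$. No displaced arc becomes eligible again. After $h_k$ enters, the height is zero.

With later rounds withheld, each of these choices is also the first eligible arc after the previous entering arc. The cyclic rule, started at the beginning of the order, therefore makes the same pivots. ∎

## 7. LOWER BOUNDS

We first consider a fixed network, given in full before the run begins.

**Theorem 5.** *Consider the steepest-edge, greedy or Bland rule on ordinary networks, or Dantzig's rule on generalized networks. Suppose that, for polynomially bounded data and a given feasible basis, the first $K$ entering arcs can be listed in $\tilde O(m+Km^\alpha)$ time, where $\alpha\ge0$. Then negative 4-clique can be solved in $\tilde O(N^3+N^{2+3\alpha})$ time. If the bound holds just for planar networks, a negative triangle can be detected in $\tilde O(N^{2+2\alpha})$ time.*

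**Proof.** Give missing edges and loops a weight so large that no sum containing one is negative. Take $k=k'=N$. Let $\tau(a,b,j)$ be the weight of the triangle $abj$, and let $u_d,v_d,w_d$ each list the weights of the edges at vertex $d$. Some query is positive exactly when a negative 4-clique exists. By Theorems 3 and 4, this is decided by $O(N^2)$ pivots on a network with $O(N^3)$ arcs.

For triangles take $k'=1$ and $v_d=0$, and let $\tau(a,1,j)$ be the weight of edge $aj$. The network is planar and has $O(N^2)$ arcs. ∎

For example, matching the $\sqrt m$ bound of Dantzig's rule with any of these rules would give an $\tilde O(N^{3.5})$ algorithm for negative 4-clique. Among combinatorial algorithms, any $\alpha<2/3$ would refute the combinatorial 4-clique hypothesis [15].

With releases we obtain the exact exponents, with no restriction to combinatorial algorithms. Say that an implementation *has exponent $\alpha$* if, after polynomial preprocessing, it performs every sequence of $K$ operations in $\tilde O(m+Km^\alpha)$ time.

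**Theorem 6.** *For the four rules of Theorem 5 and for the cyclic rule, no deterministic implementation supporting releases has exponent less than $2/3$, unless the OuMv₃ hypothesis is false. On planar networks none has exponent less than $1/2$, unless the OMv hypothesis is false.*

**Proof.** A Boolean instance of side $k$ is a triple search. Let $\tau$ be $-1$ on $M$ and $0$ elsewhere, and let each query vector be $0$ on its set and $1$ elsewhere.

Withhold the arcs prescribed to enter in round $d$ until query $d$ arrives. They would not have been chosen earlier, so the run is unchanged. An implementation of exponent less than $2/3$ can therefore answer up to $k$ online queries, stopping at the first positive one, in $O(k^{4-\varepsilon})$ time for some $\varepsilon>0$. Call this a *session*. Preprocessing takes $O(k^c)$ time for some constant $c\ge3$.

To handle many positive answers we divide the instance into blocks, as in [14]. Cut an instance of side $N$ into $O((N/k)^3)$ blocks of side $k$, and preprocess each. For each query, visit the blocks in turn, running one round in each, and stop when a block answers positively.

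When a block's session ends, restore its preprocessed state by undoing its logged memory writes. This costs no more than the session did. At most $N$ sessions end with a positive answer, and there are $O((N/k)^4)$ others. The total time is

$$O\bigl(N^3k^{c-3}+N^4k^{-\varepsilon}+Nk^4\bigr).$$

Taking $k$ to be a small enough power of $N$ refutes OuMv₃.

In the planar case use $k'=1$. A session takes $O(k^{3-\varepsilon})$ time, and the same argument with square blocks gives $O(N^2k^{c-2}+N^3k^{-\varepsilon}+Nk^3)$. This refutes OuMv₂, and hence OMv. ∎

## 8. GENERALIZED FLOW WITH AN ARBITRARY RULE

On ordinary networks the exponent $2/3$ can be avoided by using Dantzig's rule. On generalized networks with releases no choice of rule helps, because it is already hard to recognize an optimal basis.

**Theorem 7.** *Let a deterministic implementation of the generalized network simplex method support releases and use any pivot rule. Its exponent is at least $2/3$ unless the OuMv₃ hypothesis is false. On planar networks its exponent is at least $1/2$ unless the OMv hypothesis is false.*

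**Proof.** It suffices to implement a session for $M\subseteq[k]\times[k']\times[k]$ with $O(k^2)$ operations on $O(k^2k')$ arcs, in a network that is planar when $k'=1$. The proof of Theorem 6 then applies.

Fix the potential of a root at zero by a basic loop, as before. Join the root to each of two vertices $s$ and $s'$ by a series of $k^2$ raising and $k^2$ lowering switches. Join $s$ to each $A_a$, and $s'$ to each $B_b$, by a series of $k$ raising and $k$ lowering switches. All nonbasic switch arcs are withheld, so we may choose the size of a switch when we release it.

For each $(a,b,j)\in M$, add a test arc from $B_b$ to $A_a$ with gain $j$, cost $j^2-1$ and bounds $[0,1]$. Its violation is

$$j\,\pi(A_a)-\pi(B_b)-j^2+1.$$

No test arc is eligible while $\pi(A_a)\le0\le\pi(B_b)$ for all $a$ and $b$. If we release a switch at such a time, it is the only eligible arc, and every rule must fire it.

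Given a query $(X_1,X_2,X_3)$, lower $A_a$ by one for each $a\notin X_1$, and raise $B_b$ by one for each $b\notin X_2$. Then, for each $i\in X_3$ in turn, raise $s'$ to $i^2$ and afterward raise $s$ to $2i$. The test violations are now

$$1-(i-j)^2-j\,[a\notin X_1]-[b\notin X_2].$$

This is positive exactly when $j=i$, $a\in X_1$ and $b\in X_2$. Ask the implementation for a pivot. If it finds one, the query is positive. Otherwise lower $s$ and then $s'$ to zero, and go on to the next $i$. At the end of a negative query, restore the $A_a$ and $B_b$. Each query takes $O(k)$ operations. ∎

Eppstein [9] suggested that greedy pivots for generalized flow should also be computable in $\tilde O(m^{2/3})$ time. Our lower bounds apply to that problem, but we have not proved the upper bound. We also do not know whether Theorem 5 holds for the cyclic rule, or whether OMv alone implies the exponent $2/3$.

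## Notes

1. The candidate list bound in [9] excludes the time spent scanning for candidates, so it does not bound the cost of the cyclic rule. The balance between cluster size and the number of cluster pairs in Theorem 1 is that of [9]; it is also used for kinetic spanning trees in [1].

2. The greedy bound is stated in [9] with a single logarithmic factor. The argument there treats the residual capacity of an inner part as fixed between rebuildings. However, a pivot can change that capacity in every cluster its cycle crosses. The terms $\varphi_1,\varphi_2$ in (1) account for this, at the price of further logarithmic factors.
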